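# On the Optimality of the Nyström Method for Approximating a Gram Matrix from Below

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström approximation $\tilde G=CW^+C^T$ of an $n\times n$ Gram matrix $G$ is built from few entries, yet it always satisfies $0\preceq\tilde G\preceq G$. We ask whether any other method with these two properties can be more accurate, and we prove that none can. Suppose that a randomized, adaptive algorithm reads $cn$ entries, in any pattern, and returns an approximation from below with high probability. Then on *every* positive definite input, its output is, with high probability, dominated in the semidefinite order by a Nyström approximation with about $c$ columns.

We also determine the cost of the constraint. For every $K\ge1$, the number of entries needed to find a rank-$k$ matrix with $0\preceq\tilde G\preceq KG$ and $\|G-\tilde G\|_F^2\le(1+\epsilon)\|G-G_k\|_F^2$ is

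$$\tilde\Theta\left(\frac{nk}{\epsilon}+\frac nK\sqrt{\frac{nk}{\epsilon}}\right),$$

provided $2k\le\epsilon n$. Logarithmic factors affect only the first term, which is the known cost without the constraint.

## 1 Introduction

### 1.1 Background

Let $G\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), and let $G_k$ be its best rank-$k$ approximation. In kernel-based learning, each entry of $G$ costs a kernel evaluation. The Nyström method [17] evaluates a few columns $C$, extracts their intersection $W$ with the corresponding rows, and returns $CW^+C^T$.

Drineas and Mahoney [7] proved that, with $O(k/\epsilon^4)$ suitably sampled columns, a rank-$k$ version has error at most $\|G-G_k\|_\xi+\epsilon\,\mathbf{Tr}(G)$ for $\xi=2,F$. (Their statement has $G_{ii}^2$ where their proof uses $G_{ii}$; see [11].) Sampling methods for general matrices attain the smaller scale $\|G\|_F$. Drineas and Mahoney considered whether preserving the SPSD property causes the loss, and suggested that the sampling probabilities were the more likely cause.

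Neither explanation is sufficient. Matrices of the kind studied by Wang and Zhang [16] defeat every choice of a few columns. On the other hand, Musco and Woodruff [11] and Bakshi, Chepurko, and Woodruff [5] compute SPSD approximations with relative Frobenius error. The latter algorithm reads only $\tilde O(nk/\epsilon)$ entries.

The Nyström method has a further property that these algorithms do not guarantee: its *residual* $G-\tilde G$ is SPSD. This allows the residual to serve as a conditional covariance in sparse Gaussian processes [13], and allows its nuclear norm to be read off its diagonal [6]. Persson, Meyer, and Musco [12] use the same property to transfer error bounds from $G$ to functions of $G$, and show that it cannot simply be dropped.

It is therefore natural to ask which algorithms can guarantee an SPSD residual after reading a small part of $G$. Reading blocks, bands, or adaptively scattered entries might conceivably work better than reading columns.

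### 1.2 Summary of Main Results

We consider outputs that satisfy

$$0\preceq\tilde G\preceq KG, \tag{1}$$

where $K=1$ is the case of an SPSD residual and larger $K$ relaxes it.

Our first result, Theorem 3, holds input by input. If an algorithm reads $q$ entries and reliably satisfies (1), then its output lies below $K$ times a Nyström approximation with about $q/n$ columns. For $K=1$, that Nyström approximation is at least as accurate in every unitarily invariant norm. If the failure probability is much smaller than $n^{-2}$, the columns can be taken among those that the algorithm has read in full.

Our second result, Theorems 4 and 5, concerns the problem of finding $\tilde G$ that satisfies (1) and

$$\operatorname{rank}(\tilde G)\le k,\qquad \|G-\tilde G\|_F^2\le(1+\epsilon)\|G-G_k\|_F^2. \tag{2}$$

For $2k\le\epsilon n$, the optimal number $q^*$ of entries satisfies

$$\Omega\left(\frac{nk}\epsilon+\frac nK\sqrt{\frac{nk}\epsilon}\right)\le q^*\le\tilde O\left(\frac{nk}\epsilon\right)+O\left(\frac nK\sqrt{\frac{nk}\epsilon}\right). \tag{3}$$

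Thus, for fixed $k$ and $\epsilon$, an SPSD residual raises the cost from nearly linear in $n$ to $\Theta(n^{3/2})$. The lower bound also holds for the additive error $\epsilon\|G\|_F$ sought in [7]. To our knowledge, the best previous lower bound for arbitrary algorithms was the $\Omega(nk/\epsilon)$ of [11], which does not use (1).

### 1.3 Outline of the Paper

Sections 2 and 3 collect the known facts that we use. Section 4 states the three theorems and then proves them. Section 5 examines the hypotheses and compares the results with earlier work, and Section 6 gives two open problems.

## 2 Review of Linear Algebra

We write $A^{(j)}$ for the $j$-th column of $A$, $A_{(i)}$ for its $i$-th row, $A_{TT}$ for a principal submatrix, and $A^+$ for the Moore–Penrose inverse. The Euclidean length of $x$ is $|x|$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $k$, and $1/\epsilon$.

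The relation $A\preceq B$ means that $B-A$ is SPSD. If $0\preceq A\preceq B$, then the range of $A$ lies in that of $B$, and $\|A\|\le\|B\|$ in every unitarily invariant norm. Also,

$$L^TL\preceq\Theta\quad\Longrightarrow\quad L\Theta^+L^T\preceq I, \tag{4}$$

because the hypothesis gives $\|L(\Theta^+)^{1/2}\|_2\le1$.

For symmetric $A$, let $[A]_+$ be obtained by replacing the negative eigenvalues with zero. Then $[A]_+\succeq A$, and $\|[A]_+\|_F$ is the Frobenius distance from $A$ to the negative semidefinite cone.

For $T\subseteq[n]$, let $C$ consist of the columns of $G$ indexed by $T$, and let $W=G_{TT}$. Define $N_T=CW^+C^T$, with $N_\emptyset=0$. If $G=X^TX$ and $\Pi_T$ projects onto the span of $\{X^{(j)}:j\in T\}$, then $N_T=X^T\Pi_TX\preceq G$; see [7, 9].

When $G$ is positive definite and $\tilde G$ is SPSD, define the *support* of $\tilde G$ relative to $G$ by

$$T=\{j:M_{jj}\ne0\},\qquad M=G^{-1}\tilde GG^{-1}. \tag{5}$$

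The following is a form of the classical extremal property of Schur complements [1, 2].

**Lemma 1** *If $T$ is the support of $\tilde G$ and $\tilde G_{TT}\preceq KG_{TT}$, then $\tilde G\preceq KN_T$.*

*Proof:* Since $M$ is SPSD, it vanishes outside $T\times T$. Hence $\tilde G=CM_{TT}C^T$ and $\tilde G_{TT}=WM_{TT}W$. The hypothesis says that $M_{TT}\preceq KW^{-1}$. ◇

## 3 Review of Randomized Tools

### 3.1 Review of Low-Rank Approximation and Sampling

Our algorithm begins with an approximation that need not satisfy (1).

**Theorem 1** ([5], Theorem 4.1) *There is an algorithm that reads $\tilde O(nk/\epsilon)$ entries of an SPSD matrix $G$ and, with probability at least $0.99$, returns a matrix $B$ of rank at most $k$ with $\|G-B\|_F^2\le(1+\epsilon)\|G-G_k\|_F^2$.*

We also need the matrix Chernoff bound.

**Theorem 2** ([14]) *Let $R$ be a sum of independent SPSD $k\times k$ matrices, each of spectral norm at most $L$. If $\mathbf E[R]=I$, then $\mathbf{Pr}[\lambda_{\min}(R)\le1/2]\le ke^{-1/(8L)}$.*

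### 3.2 Review of Tools for Lower Bounds

Let $S$ be uniform on $\{\pm1\}^d$, and suppose that an observation has law $P_S$. Let $\bar\kappa$ be the average of the Kullback–Leibler divergence $\mathrm{KL}(P_S\|P_{S'})$ over all ordered pairs $S,S'$ that differ in one coordinate. Assouad's argument [15] shows that every estimator of $S$ satisfies

$$\mathbf E[\text{fraction of wrong signs}]\ge\tfrac12\left(1-\sqrt{\bar\kappa/2}\right). \tag{6}$$

Indeed, for each such pair, the two error probabilities at the differing coordinate sum to at least one minus the total variation distance. Pinsker's and Jensen's inequalities then give (6).

We use two standard norm estimates [4]. A symmetric $n\times n$ matrix with zero diagonal and independent $N(0,1/n)$ entries above it has spectral norm $2+o(1)$ in probability. An $n\times n$ matrix of independent random signs has spectral norm $(2+o(1))\sqrt n$ in probability.

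## 4 Approximating a Gram Matrix from Below

### 4.1 The Model and the Domination Theorem

An *algorithm reading $q$ entries* receives the diagonal of $G$ for free. It then reads at most $q$ distinct off-diagonal entries, with $G_{ij}$ and $G_{ji}$ counted once, and returns an SPSD matrix $\tilde G$. Each choice, and the output, may be any measurable function of a random seed and the values seen so far. Running time is unrestricted.

**Theorem 3** *Let $K\ge1$. Suppose that an algorithm reading $q$ entries satisfies (1) with probability at least $1-\delta$ on each positive definite $n\times n$ input. Fix any positive definite $G$. For an integer $1\le s\le n$, let $\beta_s$ be the probability that no set $T$ with $|T|<s$ satisfies $\tilde G\preceq KN_T$.*

*(a) With probability at least $1-n^2\delta$, we have $\tilde G\preceq KN_T$ for a set $T$ of columns that the algorithm has read in full.*

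*(b) If $s\le n/2$, $0<\gamma\le1$, and $q\le(1-\gamma)s(n-s)$, then $\beta_s\le34\delta/\gamma$.*

*(c) For every integer $2\le m\le n-1$,*

$$\beta_s\le\delta+\frac{mq}{\binom n2}+e^{-ms/n}.$$

When $K=1$, the conclusion gives $G-\tilde G\succeq G-N_T\succeq0$. Thus any lower bound on the error of the best Nyström approximation of a positive definite matrix applies, on that same matrix, to all algorithms with an SPSD residual.

Part (b) has the correct leading constant. For small $\gamma$ and $n\le q\le\gamma n^2$, it permits $s=\lceil(1+O(\gamma))q/n\rceil$, while the Nyström method can afford $\lfloor q/n\rfloor$ columns.

Part (c) covers large failure probabilities. If $q=cn$ with $c\ge1$, and $s=Lc\le n$ with $L\ge8$, then choosing $m=\lceil(n/s)\ln L\rceil$ gives $\beta_s\le\delta+O(L^{-1}\ln L)$.

### 4.2 The Main Algorithm and Its Optimality

Theorem 3 shows that the output must lie in the span of few columns. Algorithm 1 first finds a good subspace without regard to (1). It then replaces that subspace with one generated by sampled columns, and chooses a middle matrix $\Theta$ large enough to enforce (1).

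> **Data:** SPSD $G\in\mathbb R^{n\times n}$, $1\le k\le n$, $0<\epsilon\le1$, and $K\ge1$.
>
> **Result:** $\tilde G$, in factored form.
>
> - Compute $B$ by Theorem 1. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns whose span contains the columns of $B$.
> - Set $c=400\big(k/\epsilon+k\ln k+\sqrt{nk/\epsilon}\,/K\big)$.
> - Keep each index $i$ independently with probability $p_i=\min\{1,\,c(|U_{(i)}|^2/k+1/n)\}$. If more than $100c$ indices are kept, return $0$.
> - Let $\Omega$ be diagonal, with $\Omega_{ii}=1/p_i$ for kept indices and $0$ otherwise. Set $Y=\Omega U(U^T\Omega U)^+$.
> - Read the kept columns of $G$ and compute $Z=GY$.
> - Set $A_1=\frac12(U^TZ+Z^TU)$ and $A_2=A_1+[Y^TZ/K-A_1]_+$.
> - Set $H=Z-UA_2$, $\Gamma=(H^TH)^{1/2}$, and $\Theta=A_2+\Gamma$.
> - Return $\tilde G=Z\Theta^+Z^T$.
>
> **Algorithm 1:** The ONE-SIDED APPROXIMATION algorithm.

**Theorem 4** *Algorithm 1 reads $\tilde O(nk/\epsilon)+O(n\sqrt{nk/\epsilon}/K)$ entries. Its output always has rank at most $k$ and always satisfies (1). With probability at least $0.9$,*

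$$\|G-\tilde G\|_F^2\le(1+3500\epsilon)\|G-G_k\|_F^2.$$

Rescaling $\epsilon$ gives the upper bound in (3). We have not optimized the constants. The next theorem gives the lower bound.

**Theorem 5** *Let $n$ exceed an absolute constant, and let $k,K\ge1$. Consider inputs with $G\succeq I$ and $\mathbf{Tr}(G)\le3000n$. Suppose that, on each such input, an algorithm reading $q$ entries satisfies both (1) and the accuracy requirement below with probability at least $2/3$.*

*(a) If the requirement is (2), where $2k/n\le\epsilon\le1$, then*

$$q=\Omega\left(\frac{nk}\epsilon+\frac nK\sqrt{\frac{nk}\epsilon}\right).$$

*(b) The same bound holds if $2k/n\le\epsilon\le10^{-5}$ and the requirement is that $\operatorname{rank}(\tilde G)\le k$ and $\|G-\tilde G\|_F\le\|G-G_k\|_F+\epsilon\|G\|_F$.*

*(c) If $n^{-1/2}\le\epsilon\le10^{-5}$ and the requirement is $\|G-\tilde G\|_2\le\|G-G_k\|_2+\epsilon\|G\|_F$, with no restriction on the rank, then*

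$$q=\Omega\left(\frac n{\epsilon^2}+\frac{n^{3/2}}{K\epsilon}\right).$$

These inputs are far from singular: their smallest eigenvalue is a constant fraction of their average eigenvalue. In particular, $G+\eta I\preceq(1+\eta)G$, so the theorem also applies to algorithms that guarantee only $\tilde G\preceq G+\eta I$.

### 4.3 Proof of Theorem 3

Run the algorithm on $G$, and define $T$ and $M$ by (5). For an index $i$ and a nonempty set $J\subseteq[n]\setminus\{i\}$, let $\mathcal E_{i,J}$ be the event that both of the following hold:

1. None of the entries $G_{ij}$, $j\in J$, is read.
2. Either $T$ meets $J\cup\{i\}$, or $\tilde G_{TT}\not\preceq KG_{TT}$.

We bound the probability of this event by moving a single data point.

**Lemma 2** *We have $\mathbf{Pr}[\mathcal E_{i,J}]\le2\delta$. If $|J|\ge2$, then $\mathbf{Pr}[\mathcal E_{i,J}]\le\delta$.*

*Proof:* Write $G=X^TX$ with $X$ square and invertible. Let $x_j$ and $x_j^*$ be the columns of $X$ and $X^{-T}$, which are dual bases. Define

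$$V=\operatorname{span}\{x_j^*:j\in J\cup\{i\}\},\qquad V_0=\{v\in V:v^Tx_i^*=0\}.$$

The space $V$ is orthogonal to every $x_l$ with $l\notin J\cup\{i\}$, and $\dim V_0=|J|$. Let $b$ be the orthogonal projection of $x_i$ onto $V$. Then $b^Tx_i^*=1$, so $b\notin V_0$.

Independently of the algorithm, draw $u$ uniformly from the sphere of radius $|b|$ in $V_0$. Replace $x_i$ by $x_i-b+u$, so that

$$X'=X-(b-u)e_i^T,\qquad G'=X'^TX'.$$

The length of $x_i$ is unchanged, as are its inner products with $x_l$ for $l\notin J\cup\{i\}$. Hence $G'$ differs from $G$ only at the pairs $\{i,j\}$, $j\in J$. The vector $z=X^{-1}(b-u)$ has $z_i=(b-u)^Tx_i^*=1$. It follows that $X'z=0$, and so $G'z=0$.

For $0\le t<1$, the matrix $G(t)=(1-t)G+tG'$ is positive definite. Fix a seed for which $\mathcal E_{i,J}$ occurs. With this seed, the algorithm returns the same $\tilde G$ on every $G(t)$.

Suppose first that $T$ misses $J\cup\{i\}$. Then $G(t)_{TT}=G_{TT}$ and $\tilde G_{TT}\not\preceq KG_{TT}$, so (1) fails on every $G(t)$.

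Now suppose that $j\in T\cap(J\cup\{i\})$. The functional $\ell(v)=e_j^TMX^Tv$ is nonzero on $V$, since $\ell(x_j^*)=M_{jj}$. If $z^T\tilde Gz=0$, then $MGz=MX^T(b-u)=0$, and therefore $\ell(u)=\ell(b)$. This is impossible if $\ell$ vanishes on $V_0$, because then $\ell(b)\ne0$. Otherwise it confines $u$ to an affine hyperplane of $V_0$. That has probability zero if $|J|\ge2$, and at most $1/2$ if $|J|=1$.

For all other $u$, we have $z^T\tilde Gz>0$, whereas $z^TG(t)z\to0$ as $t\to1$. Thus (1) fails for all $t$ sufficiently close to $1$.

For each $t<1$, the probability of failure over the seed and $u$ is at most $\delta$. Fatou's lemma along a sequence $t\to1$ gives both bounds. ◇

**Part (a).** Apply Lemma 2 with $J=\{j\}$ to each of the $\binom n2$ pairs. Except with probability $n(n-1)\delta$, no unread pair has an endpoint in $T$. Except with a further probability $\delta$, condition (1) holds on $G$. Lemma 1 then gives the claim.

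**Part (b).** Choose $i$ uniformly, and put each other index in $J$ independently with probability $p=1/(3s)$. We regard $\mathcal E_{i,\emptyset}$ as the empty event.

Fix a run with $|T|\ge s$, and a subset $T'\subseteq T$ of size $s$. For $i\notin T'$, let $a_i$ count the *unread* entries $G_{ij}$ with $j\in T'$. Let $r_i$ count the *read* off-diagonal entries $G_{ij}$ with $j\notin T'$. Then $\sum_{i\notin T'}(s-a_i+r_i/2)\le q$, and hence

$$\sum_{i\notin T'}(a_i-r_i/2)\ge\gamma s(n-s). \tag{7}$$

Consider a row with $a_i>r_i/2$, so that $r_i<2s$. Among the $s+r_i$ indices that lie in $T'$ or were read in this row, suppose that $J$ contains exactly one, and that it is one of the $a_i$ unread indices. Then $\mathcal E_{i,J}$ occurs. This has probability

$$a_ip(1-p)^{s+r_i-1}\ge\frac{a_i}{3es}.$$

By (7), the sum of $a_i$ over these rows is at least $\gamma s(n-s)$. For the fixed run, the probability of $\mathcal E_{i,J}$ over $(i,J)$ is therefore at least $\gamma(n-s)/(3en)\ge\gamma/(6e)$.

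Averaging over runs and using Lemma 2 gives $\mathbf{Pr}[|T|\ge s]\le12e\delta/\gamma$. By Lemma 1, $\beta_s\le\delta+12e\delta/\gamma\le34\delta/\gamma$.

**Part (c).** Choose $i$ uniformly, and let $J$ be a uniform $m$-subset of the other indices. By Lemma 1, every run counted by $\beta_s$ has $|T|\ge s$ or $\tilde G_{TT}\not\preceq KG_{TT}$.

For such a run, the second condition of $\mathcal E_{i,J}$ fails with probability at most $e^{-ms/n}$. Each fixed pair is among the pairs $\{i,j\}$, $j\in J$, with probability $m/\binom n2$. Hence the first condition fails with probability at most $mq/\binom n2$. Lemma 2 gives

$$\beta_s\left(1-\frac{mq}{\binom n2}-e^{-ms/n}\right)\le\delta,$$

and (c) follows because $\beta_s\le1$. ◇

### 4.4 Proof of Theorem 4

The bounds on the rank and on the number of entries follow from the construction. Since $\Theta\succeq A_2\succeq Y^TGY/K\succeq0$, we may apply (4) with $L=G^{1/2}Y/\sqrt K$. This gives (1) on every run.

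For the error bound, write

$$\Delta=\|G-G_k\|_F,\qquad\rho=\sqrt\epsilon\,\Delta,\qquad P=UU^T,$$

$$A=U^TGU,\qquad Q=(I-P)GU,\qquad G_\perp=(I-P)G(I-P),\qquad D=Y-U.$$

With probability at least $0.99$, Theorem 1 gives

$$\|(I-P)G\|_F^2\le\|G-B\|_F^2\le(1+\epsilon)\Delta^2. \tag{8}$$

Lemmas 3 and 4 below show that, given (8), with probability at least $0.92$ the algorithm does not stop early and

$$\|Q\|_F\le\sqrt2\rho,\qquad\|GD\|_F\le\rho,\qquad\|D^TGD\|_F\le K\rho. \tag{9}$$

Assume these bounds. Since $A_1-A=\frac12(U^TGD+D^TGU)$, we have $\|A_1-A\|_F\le\rho$. Moreover,

$$\frac{Y^TGY}K-A_1=-\left(1-\frac1K\right)A+\left(\frac2K-1\right)(A_1-A)+\frac{D^TGD}K.$$

The first term is negative semidefinite, and each of the others has Frobenius norm at most $\rho$. The positive part therefore has norm at most $2\rho$, so $\|A_2-A\|_F\le3\rho$. From $H=U(A-A_2)+Q+GD$ we obtain $\|\Gamma\|_F=\|H\|_F\le6\rho$.

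Take a polar decomposition $H=O\Gamma$ with $\|O\|_2\le1$, and put $\Phi=O-U$. Then $\|\Phi\|_2\le2$ and $Z=U\Theta+\Phi\Gamma$. Since $0\preceq\Gamma\preceq\Theta$, we have $\Theta\Theta^+\Gamma=\Gamma$, and (4) gives $\Gamma\Theta^+\Gamma\preceq\Gamma$. Expanding the output yields

$$\tilde G=UA_2U^T+U\Gamma U^T+U\Gamma\Phi^T+\Phi\Gamma U^T+\Phi\Gamma\Theta^+\Gamma\Phi^T.$$

Consequently,

$$\|\tilde G-UAU^T\|_F\le3\rho+9\|\Gamma\|_F\le57\rho.$$

Finally, write $G-\tilde G=G_\perp+\Lambda$, where $\Lambda=QU^T+UQ^T+UAU^T-\tilde G$. Since $U^TQ=0$, we have $\|QU^T+UQ^T\|_F=\sqrt2\|Q\|_F$, so $\|\Lambda\|_F\le59\rho$. The cross term is nonpositive:

$$\mathbf{Tr}(G_\perp\Lambda)=-\mathbf{Tr}(G_\perp\tilde G)\le0.$$

Therefore

$$\|G-\tilde G\|_F^2\le\|G_\perp\|_F^2+59^2\rho^2\le(1+3500\epsilon)\Delta^2.$$

It remains to prove the two lemmas that give (9).

**Lemma 3** *If (8) holds, then $\|Q\|_F^2\le2\epsilon\Delta^2$.*

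*Proof:* Work in an eigenbasis of $G$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Since $\mathbf{Tr}(P)=k$,

$$\begin{aligned}
\epsilon\Delta^2\ge\|(I-P)G\|_F^2-\Delta^2&=\sum_{j\le k}(\lambda_j^2-\lambda_k^2)(1-P_{jj})+\sum_{j>k}(\lambda_k^2-\lambda_j^2)P_{jj}\\
&\ge\sum_j(\lambda_j-\lambda_k)^2P_{jj}(1-P_{jj}).
\end{aligned}$$

Also $\sum_{l\ne j}P_{jl}^2=P_{jj}(1-P_{jj})$, so

$$2\|Q\|_F^2=\|GP-PG\|_F^2=\sum_{j\ne l}(\lambda_j-\lambda_l)^2P_{jl}^2\le4\sum_j(\lambda_j-\lambda_k)^2P_{jj}(1-P_{jj}).$$

Combining the two displays proves the lemma. ◇

**Lemma 4** *Fix $U$ satisfying (8). With probability at least $0.92$, at most $100c$ indices are kept, $\|GD\|_F\le\rho$, and $\|D^TGD\|_F\le K\rho$.*

*Proof:* The expected number of kept indices is at most $2c$, so more than $100c$ are kept with probability at most $0.02$.

Put $u_i=U_{(i)}^T$ and $\Xi=\Omega-I=\mathbf{diag}(\xi_i)$. Let $v_i=1/p_i$ if $p_i<1$, and $v_i=0$ otherwise. The $\xi_i$ are independent and centered, and

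$$\mathbf E[\xi_i^2]\le v_i,\qquad\mathbf E[\xi_i^4]\le v_i^3,\qquad v_i\le\frac nc,\qquad v_i|u_i|^2\le\frac kc. \tag{10}$$

Apply Theorem 2 to $R=U^T\Omega U=\sum_i\Omega_{ii}u_iu_i^T$ with $L=k/c$, splitting each deterministic summand into small pieces. Except with probability $ke^{-c/(8k)}\le0.02$, the matrix $R$ is invertible and

$$\|R^{-1}\|_2\le2,\qquad D=(I-P)\Xi UR^{-1}. \tag{11}$$

By independence, (8), and (10),

$$\mathbf E\|G(I-P)\Xi U\|_F^2\le\sum_iv_i|u_i|^2\,\big|(G(I-P))^{(i)}\big|^2\le\frac{2k}c\Delta^2. \tag{12}$$

Next, let $g_{ij}$ be the entries of $G_\perp$. We have

$$U^T\Xi G_\perp\Xi U=\sum_i\mathbf E[\xi_i^2]g_{ii}u_iu_i^T+\sum_i(\xi_i^2-\mathbf E[\xi_i^2])g_{ii}u_iu_i^T+\sum_{i<j}\xi_i\xi_jg_{ij}(u_iu_j^T+u_ju_i^T).$$

The first sum is $U^T\mathbf{diag}(\mathbf E[\xi_i^2]g_{ii})U$, and dropping the factor $U^T$ cannot decrease its Frobenius norm. All the remaining scalar coefficients are centered and pairwise uncorrelated. Using (10) and $k\le\min\{c,n\}$, we get

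$$\begin{aligned}
\mathbf E\|U^T\Xi G_\perp\Xi U\|_F^2&\le\sum_i\left(v_i^2|u_i|^2+v_i^3|u_i|^4\right)g_{ii}^2+2\sum_{i\ne j}v_iv_j|u_i|^2|u_j|^2g_{ij}^2\\
&\le\frac{2nk}{c^2}\|G_\perp\|_F^2\le\frac{4nk}{c^2}\Delta^2.
\end{aligned}\tag{13}$$

By Markov's inequality, each of the squared norms in (12) and (13) is at most $50$ times its stated bound, except with probability $0.02$. Together with (11), this gives

$$\|GD\|_F^2\le\frac{400k}c\Delta^2\le\rho^2,\qquad\|D^TGD\|_F^2\le\frac{3200nk}{c^2}\Delta^2\le K^2\rho^2.$$

The four failure probabilities sum to at most $0.08$. ◇

### 4.5 Proof of Theorem 5

We tilt a known subspace by a small random amount. For moderate $K$, accuracy alone does not require finding the tilt. An accurate output that also satisfies (1), however, must reveal it.

Let $k\le n/2$ and $2000\le\lambda\le2000n/k$. Put $m=k\lfloor n/(2k)\rfloor$ and $h=n-m$, so that $m\ge n/4$ and $h\ge n/2$. Let the columns of $U\in\mathbb R^{m\times k}$ be the normalized indicator vectors of $k$ equal blocks.

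Draw $S$ uniformly from $\{\pm1\}^{h\times k}$. Independently, draw a symmetric $n\times n$ matrix $\Psi$ with zero diagonal and independent $N(0,1/n)$ entries above it. Define

$$\tau^2=\frac{\min\{2800K,\lambda/9\}}n,\qquad F=\begin{pmatrix}\sqrt\lambda\,U\\ \tau S\end{pmatrix},\qquad\bar U=\begin{pmatrix}U\\0\end{pmatrix},\qquad G=FF^T+4I+\Psi.$$

The diagonal of $G$ is deterministic, $\mathbf{Tr}(G)\le3000n$, and $|F_{(j)}|^2\le4\lambda k/n$ for all $j$.

Call the input *regular* if $\|\Psi\|_2\le3$ and $\|S\|_2\le3\sqrt n$. For large $n$, Section 3.2 shows that this has probability at least $0.995$, uniformly in $k$. A regular input satisfies

$$I\preceq G-FF^T\preceq7I,\qquad\|\tau S\|_2^2\le\lambda,\qquad\|G\|_F\le2\lambda\sqrt k+7\sqrt n. \tag{14}$$

In particular, it belongs to the class in the theorem, and $\lambda_j(G)\le7$ for $j>k$. On other inputs the algorithm may behave arbitrarily, subject to reading at most $q$ entries.

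**Lemma 5** *Suppose that on each regular input, with probability at least $2/3$, the output satisfies (1) and*

$$\|(\tilde G-FF^T)\bar U\|_F\le\lambda\sqrt k/30. \tag{15}$$

*Then $q\ge n/(625\lambda\tau^2)$, and hence $q=\Omega\big(n^2/(K\lambda)+n^2/\lambda^2\big)$.*

*Proof:* Let $A=\bar U^T\tilde G\bar U$, and let $B$ consist of the last $h$ rows of $\tilde G\bar U$. We first show that a successful run on a regular input has

$$\|B/\sqrt\lambda-\tau S\|_F\le0.2\,\tau\sqrt{nk}. \tag{16}$$

If $n\tau^2=\lambda/9$, this follows from the last $h$ rows of (15), since those rows of $FF^T\bar U$ equal $\sqrt\lambda\,\tau S$.

Otherwise $n\tau^2=2800K$. Define

$$L=\begin{pmatrix}-\tau US^T/\sqrt\lambda\\I_h\end{pmatrix}.$$

Then $L^TF=0$ and $\|L\|_2^2\le2$. By (1) and (14), $L^T\tilde GL\preceq14KI$. By (15), $\|A-\lambda I\|_F\le\lambda\sqrt k/30$, so $\mathbf{Tr}(A)\le2\lambda k$. Since $\tilde G$ is SPSD,

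$$\|B-\tau SA/\sqrt\lambda\|_F^2=\|L^T\tilde G\bar U\|_F^2\le\|L^T\tilde G^{1/2}\|_2^2\,\|\tilde G^{1/2}\bar U\|_F^2\le28K\lambda k.$$

Therefore

$$\|B/\sqrt\lambda-\tau S\|_F\le\sqrt{28Kk}+\tau\|S\|_2\|A/\lambda-I\|_F\le(0.1+0.1)\tau\sqrt{nk},$$

which proves (16).

Estimate $S$ by the signs of the entries of $B$. Each wrong sign contributes at least $\tau^2$ to the square of the left side of (16). A successful run thus makes at most $0.04nk\le0.08hk$ errors. Overall, the expected fraction of wrong signs is at most $0.08+1/3+0.005<0.42$.

Now let $P_S$ be the joint law, given $S$, of the seed and the values read. Let $S'$ differ from $S$ in the sign that determines $F_{it}$, where $i>m$. For $j\ne i$, this changes the mean of $G_{ij}$ by $2\tau|F_{jt}|$ in absolute value. No other means change.

Conditionally on the past, each newly read entry is Gaussian with variance $1/n$. The chain rule for divergence therefore gives

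$$\mathrm{KL}(P_S\|P_{S'})=2n\tau^2\,\mathbf E_S\Big[\sum_{j:\ \{i,j\}\text{ is read}}F_{jt}^2\Big].$$

Sum over all $(i,t)$. Each pair that is read contributes through at most two endpoints, so the sum is at most $2n\tau^2\cdot2q\cdot4\lambda k/n=16\tau^2q\lambda k$. There are $hk\ge nk/2$ signs, so $\bar\kappa\le32\tau^2q\lambda/n$.

By (6), $4\tau\sqrt{q\lambda/n}\ge0.16$, which is the stated bound. ◇

For parts (a) and (b), take $\lambda=2000\sqrt{\epsilon n/k}$. If $\tilde G$ has rank at most $k$, then $(G-\tilde G)(I-\bar U\bar U^T)$ differs from $G$ by a matrix of rank at most $2k$. Its squared Frobenius norm is therefore at least $\|G-G_{2k}\|_F^2\ge\|G-G_k\|_F^2-49k$. The Pythagorean theorem and (14) give

$$\|(\tilde G-FF^T)\bar U\|_F\le\left(\|G-\tilde G\|_F^2-\|G-G_k\|_F^2\right)^{1/2}+14\sqrt k.$$

The last term is at most $0.007\lambda\sqrt k$. In part (a), the first term is at most $7\sqrt{\epsilon n}=0.0035\lambda\sqrt k$. In part (b), it is at most $\sqrt{3\epsilon}\,\|G\|_F\le0.018\lambda\sqrt k$. In both cases (15) holds, and Lemma 5 gives the result.

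For part (c), the requirement for any $k$ implies the requirement for $k=1$. Use the construction with $k=1$ and $\lambda=2000\epsilon\sqrt n$. By (14),

$$\|(\tilde G-FF^T)\bar U\|_F\le\|G-\tilde G\|_2+7\le14+\epsilon(2\lambda+7\sqrt n)\le\lambda/30.$$

Lemma 5 applies again. ◇

## 5 Discussion

### 5.1 The Hypotheses of the Domination Theorem

The conclusion of Theorem 3 can fail for singular $G$. Take $\sqrt n$ orthonormal points, each repeated $\sqrt n$ times in a prescribed order. An algorithm can recognize this input from the diagonal and fewer than $2n$ further entries. It checks that the representatives are orthogonal and that each other point has inner product one with its representative. Returning $G$ if all checks pass, and $0$ otherwise, always satisfies (1). Yet the output on this input has rank $\sqrt n$.

Exact arithmetic is not essential. The following version of part (a) permits a small violation of the residual constraint.

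**Proposition 1** *Suppose that an algorithm satisfies $\tilde G\preceq G+\eta I$ with probability at least $1-\delta$ on each SPSD input. Let $G$ have smallest eigenvalue $\mu>0$, and assume that $\theta=\sqrt{2n\eta\|G\|_2}/\mu\le1$. Then, with probability at least $1-n^2\delta$,*

$$\tilde G\preceq N_T+5\theta G,$$

*where $T$ is the set of columns read in full.*

*Proof:* For each pair $\{i,j\}$, the construction in Lemma 2 with $J=\{j\}$ gives two inputs $G'$, corresponding to $\pm u$. With probability at least $1-n^2\delta$, the seed succeeds on $G$ and on all these inputs. Fix such a seed, and put $\hat M=X^{-T}\tilde GX^{-1}$.

If $\{i,j\}$ is unread, then for each $v=b\pm u$ the vector $z=X^{-1}v$ is a null vector of an input with the same output. Thus

$$v^T\hat Mv=z^T\tilde Gz\le\eta|z|^2\le(\eta/\mu)|v|^2.$$

The vectors $b\pm u$ form an orthogonal basis of the plane $V$, so the compression of $\hat M$ to $V$ has trace at most $2\eta/\mu$. This plane contains $x_i^*$ and $x_j^*$, whose squared lengths are at most $1/\mu$. Hence $|\hat M^{1/2}x_j^*|^2\le2\eta/\mu^2$ for every $j\notin T$.

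If $\Pi_Tv=0$, then $v=\sum_{j\notin T}(x_j^Tv)x_j^*$, and the Cauchy–Schwarz inequality gives $|\hat M^{1/2}v|\le\theta|v|$. Also $\|\hat M\|_2\le1+\eta/\mu\le1+\theta^2$. For arbitrary $v$, it follows that

$$v^T\hat Mv\le\left(\sqrt{1+\theta^2}\,|\Pi_Tv|+\theta|v|\right)^2\le|\Pi_Tv|^2+5\theta|v|^2.$$

Multiplying $\hat M\preceq\Pi_T+5\theta I$ by $X^T$ on the left and $X$ on the right proves the claim. ◇

### 5.2 Relationship to Earlier Results on the Nyström Method

The extremal property in Lemma 1 assumes that the approximation already lies in the span of specified columns. It is also classical that $N_T$ is the smallest SPSD matrix agreeing with $G$ on those columns [2]. That fact settles the case of a deterministic algorithm that sees whole columns and nothing else. A general pattern of entries has no smallest completion. Theorem 3 shows that the restriction to a small column span is forced nonetheless, even with adaptivity and a positive failure probability.

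The lower bounds of [16] concern particular forms of approximation. Their family of examples includes, up to scaling, $G=I+\alpha\mathbf1\mathbf1^T$. After any $c$ columns are chosen, the residual on the remaining indices is

$$I+\frac{\alpha}{1+c\alpha}\mathbf1\mathbf1^T.$$

Taking $\alpha=n^{-1/2}$ shows that no sampling distribution gives the error scale $\|G\|_F$ with a number of columns independent of $n$. Theorem 5 extends this obstruction to every algorithm that reads few entries and has an SPSD residual.

For constant $K$, part (c) of that theorem is tight up to a logarithm. The spectral guarantee of [10] gives error $\zeta$ with $\tilde O(\mathbf{Tr}(G)/\zeta)$ columns, which is $\tilde O(\sqrt n/\epsilon)$ when $\zeta=\epsilon\|G\|_F$.

### 5.3 Relationship to Sublinear Low-Rank Approximation

Musco and Woodruff [11] describe a Nyström-type algorithm for (2) that reads $\tilde O(n^{3/2}k/\epsilon)$ entries, before turning to other forms of approximation to reach linear dependence on $n$. Theorem 5 shows that this improvement required giving up the SPSD residual.

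At $K=1$, the column count in Theorem 4 is the one suggested by ridge leverage sampling [10], which attains spectral error $\sqrt{\epsilon/k}\,\|G-G_k\|_F$ with $\tilde O(\sqrt{nk/\epsilon})$ columns. For $K\ge\sqrt{\epsilon n/k}$, formula (3) agrees with the unconstrained bounds of [5, 11]. The new content of (3) is the dependence on $K$ and the matching lower bound for arbitrary algorithms.

Several ingredients come from earlier work. The matrix $Y$ is the usual solution operator for regression by leverage score sampling [8], and (12) is the approximate matrix multiplication estimate reviewed in [7]. The corrections $A_2$ and $\Gamma$, together with (13), are what enforce (1) at the optimal cost. Hidden entries and spikes of size $\sqrt n$ both appear as obstructions in [11]. Our use of Assouad's argument against adaptive measurements follows the approach of [3].

## 6 Conclusion

Among algorithms that read few entries and guarantee an SPSD residual, Nyström approximation with well-chosen columns is essentially optimal on every positive definite input. For relative Frobenius error, relaxing the guarantee to $\tilde G\preceq KG$ reduces the cost by a factor of order $K$, until the unconstrained cost is reached.

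Two questions remain. First, we do not know whether the spectral norm bound in Theorem 5(c) is attainable for all $K$. Second, Theorem 3 assumes that the algorithm is valid for all positive definite inputs. An algorithm designed for a single kernel, such as a Gaussian kernel in fixed dimension, need not be valid on the perturbed inputs of Lemma 2. It would be useful to know for which kernels the conclusion still holds.

## References

[1] W. N. Anderson, Jr. and G. E. Trapp. Shorted operators II. *SIAM Journal on Applied Mathematics*, 28, 1975.

[2] T. Ando. Schur complements and matrix inequalities: Operator-theoretic approach. In *The Schur Complement and Its Applications*. Springer, 2005.

[3] E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59, 2013.

[4] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.

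[5] A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. In *FOCS*, 2020. arXiv:1912.04177.

[6] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

[7] P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. Technical Report YALEU/DCS/TR-1319, Yale University, 2005.

[8] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

[9] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17, 2016.

[10] C. Musco and C. Musco. Recursive sampling for the Nyström method. In *Advances in Neural Information Processing Systems 30*, 2017.

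[11] C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In *FOCS*, 2017. arXiv:1704.03371.

[12] D. Persson, R. A. Meyer, and C. Musco. Algorithm-agnostic low-rank approximation of operator monotone matrix functions. arXiv:2311.14023.

[13] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013.

[17] C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems 13*, 2001.
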